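\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xs}{x^{\star}}
\newcommand{\dxs}{\dot{x}^{\star}}

\title{\LARGE \bf The Exact Leading-Order Tracking Error of Sampled\\ Distributed Optimization with Time-varying Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networked agents that follow the minimizer of the average of their time-varying costs. Each agent samples the first and second derivatives of its own cost every $\delta$ time units and communicates with its neighbors $\bar k$ times per sample. Esteki and Kia bounded the asymptotic gradient error by a constant that improves with neither $\delta$ nor $\bar k$. We find the best possible bound, including its leading constant. If the Hessians are uniformly continuous and the $p$th-order time variation is at most $C_p$, the minimax gradient error of agent $i$ is $(1+o(1))C_p\Gamma_p^i\delta^p$ as $\delta\to0$. The factor $\Gamma_p^i$ depends only on $p$, $\bar k$ and the hop distances from $i$; for $p=\bar k=1$ it is one plus their mean. One two-stage algorithm approaches this limit at all agents simultaneously, on every connected graph. Its randomized version comes within a factor $1+\varepsilon$, in root mean square, with messages of $O(1/\varepsilon)$ vectors, whatever the size of the network. We prove that deterministic linear algorithms cannot do this with messages of bounded length. An example evaluates the bounds.
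\end{abstract}

\section{INTRODUCTION}
This paper asks how accurately $N$ networked agents can track
\begin{equation}\label{eq:problem}
\xs(t)=\operatorname*{argmin}_{x\in\R^n}F(x,t),\qquad F(x,t)=\frac1N\sum_{i=1}^Nf^i(x,t),\qquad t\ge0,
\end{equation}
when only agent $i$ observes $f^i$. Regression on streaming data and cooperative localization of a moving target both have this form. Since sensing and communication occur at finite rates, some error is unavoidable, and a designer needs to know how much.

For a central solver with sampling period $\delta$, prediction-correction methods predict $\xs$ with error $O(\delta^2)$~\cite{simonetto}. Extrapolation gives $O(\delta^p)$, for time-invariant Hessians in~\cite{epc} and for general ones in~\cite{sharp}. The latter result uses a number of gradient steps per sample that grows with the condition number. For first-order methods and a drifting minimizer, a lower bound that grows with the condition number is proved in~\cite{madden}.

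Over a network, signum-based dynamics track exactly but need continuous communication~\cite{rahili}. Discrete-time solutions include dynamic ADMM~\cite{ling}, a second-order method~\cite{mokhtari}, prediction-correction schemes~\cite{dpc,pcadmm}, and the gradient methods recently analyzed in~\cite{abrar}. Their guarantees depend on the conditioning of the costs and on the contraction rate of an inner network iteration. Our starting point is the work of Esteki and Kia~\cite{esteki}, whose agents sample derivatives once per period, run $\bar k$ consensus steps per sample, and use $O(n)$ numbers per message and $O(n^2)$ operations per step. Their main result~\cite[Theorem III.2]{esteki} bounds $\|\frac1N\sum_i\nabla_xf^i(x^i(t),t)\|$ asymptotically. That bound is at least $8l(C_0+C_1)$ for every $\delta$ and $\bar k$, where $l$, $C_0$ and $C_1$ bound $\nabla_{xx}f^i$, $\nabla_xf^i$ and $\nabla_{xt}f^i$.

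With the same samples and the same orders in $n$ of message length and arithmetic, we replace this bound by $(1+\varepsilon)C_1\delta(1+2R/\bar k)$ for small $\delta$, where $R$ is at most the diameter of the graph. No constant $C_0$ is needed. We then determine, for every order $p$, every graph and every agent, the exact leading term of the smallest achievable value of $\|\nabla_xF(x^i(t),t)\|$. It contains neither the condition number nor the spectral gap, and the lower bound covers randomized algorithms with unlimited messages. We know of no earlier result that identifies this term. In return, we assume a known graph and uniformly continuous Hessians, and the admissible range of $\delta$ does depend on the conditioning. For quadratic costs with constant Hessians, every $\delta$ is admissible.

Several ingredients are borrowed. Averaging ``Hessian times state minus gradient'' is the idea of Newton--Raphson consensus~\cite{nrc}. Hessians are reused in~\cite{lazy} and sent one column per round in~\cite{liu}. Our predictor comes from Smolyak's argument in optimal recovery~\cite{recovery}. Routing through a median of the graph is classical~\cite{wong}, and so is importance sampling~\cite{hansen}. Lower bounds based on the travel time of information appear in~\cite{scaman,monnoyer}. What we add is a reduction of~\eqref{eq:problem} to dynamic average consensus~\cite{tutorial} that loses nothing to leading order, a short-message estimator that is nearly optimal at all nodes at once, and the lower bounds for this problem.

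\medskip
\emph{Notations:} The graph is undirected and connected, $d_{ij}$ is the hop distance, and $\bar d_i=\frac1N\sum_jd_{ij}$. Norms are Euclidean or spectral, and $y^{(p)}$ is the $p$th time derivative of $y$. For a fixed integer $p\ge1$ we put
\[
c_p=\frac1p\sum_{\nu=0}^{p-1}\Big\lfloor\frac\nu2\Big\rfloor,\qquad \pi_p(a)=\frac{(a+c_p)^p}{p!},\qquad \theta=\max\{3,\,2+2c_p\}.
\]
Thus $c_1=c_2=0$, and $\theta=3$ for $p\le4$.

\section{PROBLEM SETTING}
At each time $t_s=s\delta$, agent $i$ evaluates $\nabla_xf^i$, $\nabla_{xx}f^i$ and $\nabla_{xt}f^i$ at $(x^i(t_s),t_s)$. In round $k$, at time $k\delta/\bar k$, it may send a message to each neighbor, and this message is available in round $k+1$. An \emph{algorithm} determines the state $x^i(t)$ and the messages of agent $i$ from the samples and messages that this agent holds at the time. It may also use the graph, the constants of the cost class, and a random seed independent of the costs. There is no other channel. In particular, the continuous exchange of states that~\cite{esteki} uses in addition to its consensus steps is not part of the model. We measure the error of agent $i$ by
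\begin{equation}
J^i=\limsup_{t\to\infty}\big(\E\|\nabla_xF(x^i(t),t)\|^2\big)^{1/2},
\end{equation}
where the expectation is over the seed, if there is one. For an $m$-strongly convex $F$ we have $\|x^i-\xs\|\le\|\nabla_xF(x^i,t)\|/m$, so these quantities control both tracking and disagreement.

Two effects limit $J^i$. The first is delay. At time $t$, the newest sample that can have traveled $d$ hops has index and age (in periods)
\[
s(t,d)=\lfloor t/\delta-d/\bar k\rfloor,\qquad a(t,d)=t/\delta-s(t,d)\in[d/\bar k,\,d/\bar k+1).
\]
The second is the difficulty of predicting a signal from its past. For an integer $W\ge p$, let $\mathcal B_W$ be the set of smooth $b:\R\to\R$ with $|b^{(p)}|\le1$ and $b=\dot b=0$ at $0,-1,\dots,-W$. Define, for $a\geq 0$,
\begin{equation}\label{eq:Gamma}
\rho_{p,W}(a)=\sup_{b\in\mathcal B_W}b(a),\qquad \rho_p(a)=\inf_{W\ge p}\rho_{p,W}(a),\qquad
\Gamma_p^i=\sup_t\frac1N\sum_{j=1}^N\rho_p\big(a(t,d_{ij})\big).
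\end{equation}
The number $\Gamma^i_p$ does not depend on $\delta$. Lemma~\ref{lem:pred} below gives $\rho_1(a)=a$ and $\rho_2(a)=a^2/2$. Hence $\frac12+\bar d_i/\bar k\le\Gamma_1^i\le1+\bar d_i/\bar k$, and for $\bar k=1$,
\[
\Gamma_1^i=1+\bar d_i,\qquad \Gamma_2^i=\frac1{2N}\sum_j(1+d_{ij})^2 .
\]

We will show that nothing else matters to leading order. To see why, let $g^j(t)=\nabla_xf^j(\xs(t),t)$ and $H^j(t)=\nabla_{xx}f^j(\xs(t),t)$. Since $\sum_jg^j=0$, any constant matrices $Q^j$ with average $Q$ satisfy
\begin{equation}\label{eq:identity}
Q\xs(t)=\frac1N\sum_jy^j(t),\qquad y^j(t)=Q^j\xs(t)-g^j(t).
\end{equation}
If $Q^j$ is close to $H^j(t)$, the map $x\mapsto Q^jx-\nabla_xf^j(x,t)$ is almost constant near $\xs(t)$. Agent $j$ can therefore measure $y^j$ much more accurately than it knows $\xs$. What remains is to estimate an average of signals.

\section{MAIN RESULT}
The algorithm has a discrete stage that estimates the average in~\eqref{eq:identity} and a continuous stage that moves the states. Put
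\[
\mu_{ij}=\frac12+\frac{d_{ij}}{\bar k},\qquad \mu_i=\Big(\frac1N\sum_j\mu_{ij}^p\Big)^{1/p}.
\]
Choose a root $r$ that minimizes $\mu_i$, and a shortest-path tree rooted at $r$. Let $R=\max_jd_{rj}$ and $\tilde d_{ij}=d_{ir}+d_{rj}$. The numbers
\begin{equation}
q_j=\frac{2+(\mu_{rj}/\mu_r)^p}{3N}
\end{equation}
form a probability distribution on the agents, and $Nq_j\ge2/3$.

Two predictors act on the data $(y(t_{s-\nu}),\dot y(t_{s-\nu}))$, $0\le\nu\le W$, of a signal $y$. The first, $P_s(t)$, is the polynomial of degree less than $p$ that matches the first $p$ entries of the list $y(t_s),\dot y(t_s),y(t_{s-1}),\dot y(t_{s-1}),\dots$ The second, $\Pi_s(t)$, equals $P_s(t)$ if $p\le2$. For $p\geq3$ it is constructed, together with $W$, in Lemma~\ref{lem:pred}.

After a start-up described below, the agents reset their clock to zero. Let $L=W+2n+3R$. For $\nu=0,1,\dots$, a copy of the discrete stage, called a \emph{generation}, runs on $[\nu L\delta,(\nu+2)L\delta)$ and is \emph{in control} during the second half of this interval. Each generation performs the following steps, with quantities that predate it set to zero.

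\emph{1) Freezing.} Agent $j$ stores its first sampled Hessian as $Q^j$. The average $Q$ is collected and broadcast along the tree, one column per round, in $n+2R$ rounds. Each agent factorizes $Q$ during the next $n$ rounds.

\emph{2) Sampling.} With derivatives evaluated at $(x^j(t_s),t_s)$ and $v^j$ given by~\eqref{eq:flow}, agent $j$ forms
\begin{equation}\label{eq:data}
\tilde y^j_s=Q^jx^j(t_s)-\nabla_xf^j,\qquad \tilde z^j_s=(Q^j-\nabla_{xx}f^j)\,v^j(t_s^-)-\nabla_{xt}f^j .
\end{equation}
The predictors that use these pairs as values and derivatives are denoted by $P^j_s$ and $\Pi^j_s$.

\emph{3) Summing.} Polynomials are passed up and down the tree:
\[
U^i_k=P^i_{\lfloor k/\bar k\rfloor}+\sum_{j\text{ child of }i}U^j_{k-1},\qquad Y^r_k=\frac1NU^r_k,\qquad Y^i_k=Y^{\mathrm{parent}(i)}_{k-1}\quad(i\ne r).
\]
At time $t$, agent $i$ thus holds the polynomial $Y^i=\frac1N\sum_jP^j_{s(t,\tilde d_{ij})}$.

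\emph{4) Correcting.} Weights $w_j$ are chosen in one of three ways. The \emph{tree version} takes $w_j=0$, and the \emph{flooding version} takes $w_j=1/N$. In the \emph{randomized version}, the root draws $B$ fresh independent labels from $q$ and broadcasts them in the first $R$ rounds. Then $w_j=B_j/(BNq_j)$, where $B_j$ counts the draws of $j$. In every later round, each agent forwards to its neighbors the newest pair~\eqref{eq:data} it holds from each $j$ with $w_j>0$. These pairs reach agent $i$ in $d_{ij}$ rounds, and it computes
\begin{equation}\label{eq:estimate}
\hat Y^i(t)=Y^i(t)+\sum_jw_j\Big(\Pi^j_{s(t,d_{ij})}(t)-P^j_{s(t,\tilde d_{ij})}(t)\Big).
\end{equation}

By the choice of $L$, the factorization and all data in~\eqref{eq:estimate} are available while the generation is in control. Before time $L\delta$ the agents stand still and $v^i=0$. Afterwards they use the generation in control and a gain $\beta\ge1$:
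\begin{equation}\label{eq:flow}
\dot x^i=v^i+\frac\beta\delta(\hat x^i-x^i),\qquad \hat x^i=Q^{-1}\hat Y^i(t),\qquad v^i=Q^{-1}\dot Y^i(t).
\end{equation}
Here $\dot Y^i$ is the derivative of the polynomial currently held.

At most two generations run at a time. A message therefore has at most $2p+1$ vectors of $\R^n$ in the tree version and $2p+1+4N$ in the flooding version. In the randomized version it has at most $2p+1+4B$ vectors and $B$ labels. With the other parameters fixed, a round costs $O(n^2)$ operations. Our bounds carry the factor
\begin{equation}
\chi=\theta^p\ \text{(tree)},\qquad \chi=1\ \text{(flooding)},\qquad \chi=\sqrt{1+4\theta^{2p}/B}\ \text{(randomized)}.
\end{equation}

The first assumption is weaker than those of~\cite{esteki}. It allows nonconvex local costs and unbounded gradients.

\begin{assumption}\label{as:one}
Each $\nabla_xf^i$ is continuously differentiable in $(x,t)$. There are $m,l,C_1>0$ such that $mI\preceq\nabla_{xx}F\preceq lI$ everywhere and $\|\nabla_{xt}f^i(\xs(t),t)\|\le C_1$ for all $i$ and $t$.
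\end{assumption}

We write $\kappa=l/m$ and $V=C_1/m$. By the implicit function theorem, $\xs$ is $C^1$ and $\|\dxs\|\le V$. The second assumption concerns only the tube $\mathcal T=\{(x,t):\|x-\xs(t)\|\le1\}$.

\begin{assumption}\label{as:two}
There is a nondecreasing $\omega$ with $\omega(0^+)=0$ such that, on $\mathcal T$,
\[
\|\nabla_{xx}f^i(x,t)-\nabla_{xx}f^i(x',t')\|\le\omega(\|x-x'\|+|t-t'|).
\]
If $p\ge2$, then in addition $\nabla_{xx}f^i$ and $\nabla_{xt}f^i$ are $M$-Lipschitz in $x$ on $\mathcal T$, the functions $\xs$ and $g^i$ are $C^p$, and for some $C_p>0$,
\begin{equation}\label{eq:Cp}
\|(g^i)^{(p)}(t)-H^i(t)(\xs)^{(p)}(t)\|\le C_p .
\end{equation}
\end{assumption}

For $p=1$, inequality~\eqref{eq:Cp} is the last condition of Assumption~\ref{as:one}, and we set $M=0$. For $p\ge2$, Assumption~\ref{as:two} holds if the partial derivatives of $\nabla_xf^i$ of orders $1,\dots,p$ are continuous and bounded. For example, $C_2$ may be any bound on $\|\nabla_{xxx}f^i\|V^2+2\|\nabla_{xxt}f^i\|V+\|\nabla_{xtt}f^i\|$, the usual prediction-correction constant. For the costs
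\begin{equation}\label{eq:quad}
f^i(x,t)=\tfrac12x^\top Q^ix-b^i(t)^\top x
\end{equation}
with constant symmetric $Q^i$, inequality~\eqref{eq:Cp} reads $\|(b^i)^{(p)}\|\le C_p$. In all cases, averaging~\eqref{eq:Cp} over $i$ and using $\sum_ig^i=0$ gives
\begin{equation}\label{eq:xp}
\|(\xs)^{(p)}\|\le C_p/m .
\end{equation}

The start-up is ordinary gradient descent. Let $h=(2R+1)\delta$ and $T_\nu=\delta+\nu h$. During $[0,\delta]$ all agents move to $z_0=0$. At time $T_\nu$ they sample at their common position $z_\nu$, and within $2R$ rounds they learn $G_\nu=\nabla_xF(z_\nu,T_\nu)$ through the tree. During $[T_{\nu+1}-\delta,T_{\nu+1}]$ they move at constant velocity to $z_{\nu+1}=z_\nu-G_\nu/l$. The start-up ends at $T_{\nu+1}$ if $\|G_\nu\|\le2\kappa^2C_1h$.

\begin{lemma}\label{lem:start}
Under Assumption~\ref{as:one}, the start-up ends in finite time with all agents within $(2\kappa^2+1)Vh$ of $\xs$. If it is instead run forever, then $J^i\le\kappa(\kappa+1)C_1h$ for every $\delta$.
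\end{lemma}
\begin{proof}
The gradient step contracts by $1-1/\kappa$, so $e_\nu=\|z_\nu-\xs(T_\nu)\|$ obeys $e_{\nu+1}\le(1-1/\kappa)e_\nu+Vh$. Thus $\limsup e_\nu\le\kappa Vh$ and $\limsup\|G_\nu\|\le\kappa^2C_1h$, and the test is eventually passed. At that step $e_\nu\le\|G_\nu\|/m\le2\kappa^2Vh$. Both claims now follow from $\|x^i(t)-\xs(t)\|\le e_\nu+Vh$ on $[T_\nu,T_{\nu+1}]$.
\end{proof}

So Assumption~\ref{as:one} alone yields an error that vanishes with $\delta$. To reach the optimal constant, we first need sharp predictors.

\begin{lemma}\label{lem:pred}
We have $a^p/p!\le\rho_p(a)\le\pi_p(a)$ for $a\ge0$. Moreover, for every $\varepsilon_0>0$ there are $W\ge p$, $\Lambda>0$ and a rule $\Pi$, all independent of $\delta$, with the following properties for $t=t_s+a\delta$ and $0\le a\le2R+1$.
\begin{enumerate}
\item[(i)] $P_s(t)$, $\delta\dot P_s(t)$ and $\Pi_s(t)$ are linear combinations of $y(t_{s-\nu})$ and $\delta\dot y(t_{s-\nu})$, $0\le\nu\le W$. In each, the coefficients are piecewise continuous scalar functions of $a$ with absolute sum at most $\Lambda$.
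\item[(ii)] If $y:[t_{s-W},t]\to\R^n$ is $C^p$ and $\|y^{(p)}\|\le C$, then
\begin{gather*}
\|P_s(t)-y(t)\|\le\pi_p(a)C\delta^p,\qquad \delta\|\dot P_s(t)-\dot y(t)\|\le\Lambda C\delta^p,\\
\|\Pi_s(t)-y(t)\|\le(\rho_p(a)+\varepsilon_0)C\delta^p.
\end{gather*}
\end{enumerate}
\end{lemma}
\begin{proof}
By rescaling and taking inner products with unit vectors, we may assume that $s=0$, $\delta=C=1$, and $y$ is scalar. The Hermite remainder formula and the arithmetic-geometric mean inequality give
\[
|y(a)-P_0(a)|\le\frac1{p!}\prod_{\nu=0}^{p-1}(a+\lfloor\nu/2\rfloor)\le\pi_p(a).
\]
The interpolant of any $b\in\mathcal B_W$ is zero, so $\rho_{p,W}\le\pi_p$. Functions that vanish on $(-\infty,0]$ and whose $p$th derivative rises quickly from $0$ to $1$ show that $\rho_p(a)\ge a^p/p!$. By Rolle's theorem, $\dot y-\dot P_0$ has $p-1$ zeros in $[-p,0]$. Its derivative of order $p-1$ is $y^{(p)}$, so
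\begin{equation}\label{eq:der}
|\dot y(a)-\dot P_0(a)|\le\Lambda_0:=(2R+1+p)^{p-1}.
\end{equation}
In particular, $\rho_p$ is $\Lambda_0$-Lipschitz on $[0,2R+1]$. For $p\le2$ we have $\rho_p=\pi_p$, and $\Pi=P$, $W=p$ suffice.

Let $p\ge3$. Take a finite grid in $[0,2R+1]$ that contains both endpoints and has spacing at most $\varepsilon_0/(3\Lambda_0)$. Since $\rho_{p,W}$ is nonincreasing in $W$, we can choose $W$ with $\rho_{p,W}\le\rho_p+\varepsilon_0/3$ on the grid. Fix a grid point $a_0$. Let $X$ be the space of smooth functions with bounded $p$th derivative, and $X_0$ the subspace with zero data. On $X_0$, the functional $b\mapsto b(a_0)$ is dominated by the seminorm $\rho_{p,W}(a_0)\sup|b^{(p)}|$. By the Hahn--Banach theorem it has an extension $\lambda$ to $X$ with the same bound. The functional $b(a_0)-\lambda(b)$ vanishes on $X_0$, so it is a linear combination of the data. This combination defines $\Pi_0(a_0)$, whose error is $\lambda(b)$. The error bound passes to $C^p$ functions by continuing $y^{(p)}$ as a constant on each side and mollifying.

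For general $a$, let $a_0$ be the largest grid point not exceeding $a$, and set $\Pi_0(a)=\Pi_0(a_0)+P_0(a)-P_0(a_0)$. By~\eqref{eq:der}, the error is at most $\rho_p(a_0)+2\varepsilon_0/3\le\rho_p(a)+\varepsilon_0$. All coefficients are piecewise polynomial in $a$, so (i) holds for some $\Lambda\ge\Lambda_0$.
\end{proof}

Next we analyze the discrete stage on exact data. The distribution $q$ was chosen so that one set of labels serves all receivers, although their distances to the other agents may differ greatly.

\begin{theorem}\label{thm:avg}
Let $y^1,\dots,y^N$ be $C^p$ signals with $\|(y^j)^{(p)}\|\le C$ during a generation, fixed before its labels are drawn. Let $Z^i(t)$ be the value of $\hat Y^i(t)-\frac1N\sum_jy^j(t)$ when the pairs~\eqref{eq:data} are replaced by $(y^j(t_s),\dot y^j(t_s))$. While the generation is in control,
\[
(\E\|Z^i(t)\|^2)^{1/2}\le\chi(\Gamma^i_p+\varepsilon_0)C\delta^p,
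\]
and $\|Z^i(t)\|\le3\theta^p(\Gamma_p^i+\varepsilon_0)C\delta^p$ for every outcome of the draws.
\end{theorem}
\begin{proof}
The mean of $a(t,d_{ij})$ over a period is $\mu_{ij}$. Lemma~\ref{lem:pred} and Jensen's inequality therefore give
\begin{equation}\label{eq:jensen}
\Gamma^i_p\ge\mu_i^p/p!\ge2^{-p}/p! .
\end{equation}
For every $j$ we have $1+d_{ir}/\bar k\le\mu_{ij}+\mu_{rj}$. By Minkowski's inequality, $1+d_{ir}/\bar k\le\mu_i+\mu_r\le2\mu_i$. Using the definition of $\theta$ and $\mu_r\le\mu_i$, we get
\[
a(t,\tilde d_{ij})+c_p\le\frac\theta3\Big(\frac32+\frac{\tilde d_{ij}}{\bar k}\Big)\le\frac\theta3(2\mu_i+\mu_{rj})\le\theta\mu_i\,\frac{2+\mu_{rj}/\mu_r}{3}.
\]
Convexity of the $p$th power and~\eqref{eq:jensen} now yield
\begin{equation}\label{eq:key}
\pi_p\big(a(t,\tilde d_{ij})\big)\le\theta^p\,\Gamma^i_p\,Nq_j\qquad\text{for all }i,j,t.
\end{equation}

Normalize $C\delta^p=1$. With $\xi_j=P^j_{s(t,\tilde d_{ij})}(t)-y^j(t)$ and $\zeta_j=\Pi^j_{s(t,d_{ij})}(t)-y^j(t)$,
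\[
Z^i=\frac1N\sum_j\xi_j+\sum_jw_j(\zeta_j-\xi_j).
\]
Lemma~\ref{lem:pred}, \eqref{eq:key} and~\eqref{eq:Gamma} give $\frac1N\sum_j\|\xi_j\|\le\theta^p\Gamma^i_p$ and $\frac1N\sum_j\|\zeta_j\|\le\Gamma^i_p+\varepsilon_0$. This settles the tree and flooding versions.

In the randomized version, the second sum is the mean of $B$ independent copies of $(\zeta_j-\xi_j)/(Nq_j)$, with $j$ drawn from $q$. Hence $\E Z^i=\frac1N\sum_j\zeta_j$. Since $d_{ij}\le\tilde d_{ij}$, we have $\|\zeta_j\|\le\pi_p(a(t,\tilde d_{ij}))+\varepsilon_0$. By~\eqref{eq:key} and $Nq_j\ge2/3$, each copy has norm at most $2\theta^p(\Gamma^i_p+\varepsilon_0)$. This gives the bound for every outcome. Adding the variance to the squared mean gives $\E\|Z^i\|^2\le(\Gamma^i_p+\varepsilon_0)^2(1+4\theta^{2p}/B)$.
\end{proof}

We now close the loop and obtain the main upper bound.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:one} and~\ref{as:two} hold, and let $\varepsilon>0$. There are $\varepsilon_0$, $\beta$ and $\delta_0>0$, depending only on $\varepsilon$, $n$, $p$, $\bar k$, the graph, $\omega$ and the constants in the assumptions, such that for all $\delta\le\delta_0$ and all initial states,
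\begin{equation}\label{eq:main}
J^i\le(1+\varepsilon)\,\chi\,C_p\,\Gamma^i_p\,\delta^p\qquad\text{for every agent }i.
\end{equation}
For the costs~\eqref{eq:quad} with $mI\preceq Q\preceq lI$ and $C^p$ signals satisfying $\|(b^i)^{(p)}\|\le C_p$, the bound holds for all $\delta>0$, with the start-up omitted.
\end{theorem}
\begin{proof}
Take $\varepsilon_0=\varepsilon2^{-p-1}/p!$, so that $\varepsilon_0\le\varepsilon\Gamma^i_p/2$ by~\eqref{eq:jensen}. Below, $K_0,K_1,K_2$ do not depend on $\delta$, $\beta$ or the draws. Let $e^i=x^i-\xs$ and
\[
E_s=\max_i\max\big\{\|e^i(t_s)\|,\ \delta\|v^i(t_s^-)-\dxs(t_s)\|\big\}.
\]
Let $S(t)$ be the largest $E_s$ with $s\geq0$ and $t-2L\delta\le t_s\le t$. By Lemma~\ref{lem:start}, $E_s\le K_0\delta$ for $0\le s\le L$.

\emph{Step 1: the feedback is weak.} For a radius $\varrho\le1$, put
\[
\eta_0=\omega\big(2\varrho+(1+V)(2L+1)\delta\big),\qquad \eta=\eta_0+M(1+V)\delta .
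\]
Two Hessians of $f^j$, taken within $\varrho$ of the optimal trajectory at times at most $(2L+1)\delta$ apart, differ by at most $\eta_0$. Suppose that $\eta\le m/2$, $t\ge L\delta$, and $E_s\le\varrho$ whenever $t_s\le t$. Consider the generation in control at $t$, and define $y^j$ by~\eqref{eq:identity} with its matrices. Throughout this generation $\|Q^j-H^j\|\le\eta$, so $\|Q^{-1}\|\le2/m$. By~\eqref{eq:Cp} and~\eqref{eq:xp},
\begin{equation}\label{eq:yp}
\|(y^j)^{(p)}\|\le\|(Q^j-H^j)(\xs)^{(p)}\|+C_p\le C_p(1+\eta/m).
\end{equation}
At the sample times $t_s\le t$ of the generation, the errors in~\eqref{eq:data} are
\begin{align*}
\tilde y^j_s-y^j&=\int_0^1\big(Q^j-\nabla_{xx}f^j(\xs+\sigma e^j,t_s)\big)e^j\,d\sigma,\\
\tilde z^j_s-\dot y^j&=\big(Q^j-\nabla_{xx}f^j(x^j,t_s)\big)(v^j(t_s^-)-\dxs)+\big(H^j-\nabla_{xx}f^j(x^j,t_s)\big)\dxs\\
&\qquad+\nabla_{xt}f^j(\xs,t_s)-\nabla_{xt}f^j(x^j,t_s).
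\end{align*}
Thus $\|\tilde y^j_s-y^j\|\le\eta E_s$. For $p\ge2$ also $\delta\|\tilde z^j_s-\dot y^j\|\le\eta E_s$, and for $p=1$ the vector $\tilde z^j_s$ is not used. The estimator is linear in its data and $\sum_jw_j\le3/2$. Hence~\eqref{eq:identity} and Lemma~\ref{lem:pred} give
\begin{equation}\label{eq:split}
\|Q(\hat x^i-\xs)-Z^i\|\le4\Lambda\eta S(t),\qquad \delta\|Q(v^i-\dxs)\|\le\Lambda\big(2C_p\delta^p+\eta S(t)\big).
\end{equation}
With the second bound of Theorem~\ref{thm:avg}, we obtain, for every outcome of the draws,
\begin{equation}\label{eq:gain}
\|\hat x^i(t)-\xs(t)\|+\delta\|v^i(t)-\dxs(t)\|\le K_1\big(\delta^p+\eta S(t)\big),
\end{equation}
where $K_1$ does not depend on $\varrho$.

\emph{Step 2: the error has order $\delta^p$.} Set $\varrho=\max\{K_0,2K_1\}\delta$, so that $\eta\to0$ as $\delta\to0$. Take $\delta\le1$ so small that $\varrho\le1$, $\eta\le m/2$ and $K_1\eta\le1/2$. By~\eqref{eq:flow},
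\begin{equation}\label{eq:filter}
\dot e^i=\frac\beta\delta(u^i-e^i),\qquad u^i=\hat x^i-\xs+\frac\delta\beta(v^i-\dxs).
\end{equation}
Since $\beta\ge1$, the left side of~\eqref{eq:gain} bounds $\|u^i\|$. Suppose that $s\ge L$ and $E_0,\dots,E_s\le\varrho$. On $[t_s,t_{s+1})$ the right side of~\eqref{eq:gain} is at most $\varrho$. By~\eqref{eq:filter}, $e^i(t)$ is a weighted average of $e^i(t_s)$ and of values of $u^i$. So $\|e^i\|\le\varrho$ on $[t_s,t_{s+1}]$, and $E_{s+1}\le\varrho$. By induction, Step~1 applies at all $t\geq L\delta$.

Let $\bar E=\limsup_s\sup E_s\le\varrho$, where the supremum is over the draws. Then~\eqref{eq:gain} and~\eqref{eq:filter} imply $\bar E\le K_1\delta^p+\bar E/2$. Consequently, for all large $t$, uniformly in the draws, each of $S(t)$, $\|e^i(t)\|$ and the left side of~\eqref{eq:gain} is at most $3K_1\delta^p$.

\emph{Step 3: the constant.} Write $\nabla_xF(x^i(t),t)=Ge^i(t)$, where $G=\int_0^1\nabla_{xx}F(\xs(t)+\sigma e^i(t),t)\,d\sigma$. Integrating~\eqref{eq:filter} gives
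\begin{equation}\label{eq:voc}
\nabla_xF(x^i(t),t)=\mathrm e^{-\beta}Ge^i(t-\delta)+\int_{t-\delta}^t\frac\beta\delta\,\mathrm e^{-\beta(t-t')/\delta}\,Gu^i(t')\,dt' .
\end{equation}
We have $\|G\|\le l$, and $\|G-Q\|\le\eta$ for the generation in control at $t'$. For large $t$, \eqref{eq:split} and Step~2 therefore give
\[
\|Gu^i(t')-Z^i(t')\|\le3K_1\big((4\Lambda+1)\eta+l/\beta\big)\delta^p .
\]
The matrices of a generation, and hence its signals $y^j$, are independent of its labels. We may thus apply Theorem~\ref{thm:avg} conditionally on these matrices, with $C$ given by~\eqref{eq:yp}. Minkowski's inequality in~\eqref{eq:voc}, together with $\mathrm e^{-\beta}\le1/\beta$, yields
\[
J^i\le\Big[\chi(\Gamma^i_p+\varepsilon_0)C_p(1+\eta/m)+K_2(\eta+1/\beta)\Big]\delta^p .
\]
Choosing $\beta$ large and $\delta_0$ small proves~\eqref{eq:main}.

For the costs~\eqref{eq:quad}, we have $y^j=b^j$, and the pairs~\eqref{eq:data} equal $(b^j(t_s),\dot b^j(t_s))$ wherever the agents are. So~\eqref{eq:yp}--\eqref{eq:gain} hold with $\eta=0$ and with no condition on $\delta$ or $E_s$. By~\eqref{eq:filter} the conclusion of Step~2 holds from any initial state, and Step~3 is unchanged.
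\end{proof}

For fixed $p$, the choice $B=\lceil2\theta^{2p}/\varepsilon\rceil$ gives $\chi\le1+\varepsilon$ on every graph. The proof also bounds the quantity studied in~\cite{esteki}, deterministically and with $2p+1$ vectors per message.

\begin{corollary}
In the tree version, let agent $i$ wait $R-d_{ir}$ further rounds before using each polynomial in~\eqref{eq:flow}. Under Assumptions~\ref{as:one} and~\ref{as:two}, for each $\varepsilon>0$, large enough $\beta$ and small enough $\delta$, all states coincide after the start-up and
\[
\limsup_{t\to\infty}\Big\|\frac1N\sum_i\nabla_xf^i(x^i(t),t)\Big\|\le(1+\varepsilon)\,C_p\,\pi_p(1+2R/\bar k)\,\delta^p .
\]
\end{corollary}
\begin{proof}
All agents start from the same point and use the same polynomial, so their states agree and the left side equals $J^i$. The delays are now $R+d_{rj}\le2R$. By Lemma~\ref{lem:pred}, $\|Z^i\|\le\pi_p(1+2R/\bar k)C\delta^p$. Use this in place of Theorem~\ref{thm:avg} in the preceding proof.
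\end{proof}

We turn to lower bounds. They use the costs
\begin{equation}\label{eq:hard}
f^j(x,t)=\tfrac m2\|x\|^2-b^j(t)\,x_1 ,
\end{equation}
where $b^j$ is scalar and $x_1$ is the first coordinate of $x$.

\begin{theorem}\label{thm:lower}
Fix the graph, $p$, $\bar k$, an agent $i$ and $\varepsilon\in(0,1)$. There is a constant $K$ with the following property. For every $\delta>0$ and every algorithm, there are smooth $b^j$ with $|(b^j)^{(p)}|\le C_p$ and $|\dot b^j|\le KC_p\delta^{p-1}$ for which the costs~\eqref{eq:hard} give
\[
J^i\ge(1-\varepsilon)\,C_p\,\Gamma^i_p\,\delta^p .
\]
\end{theorem}
\begin{proof}
We treat $\delta=C_p=1$; in general one uses the signals $C_p\delta^pb^j(t/\delta)$. Let $\gamma=\varepsilon\Gamma_p^i/2$. For each $a\ge0$, we first construct a smooth, compactly supported $\varphi_a$ with
\[
|\varphi_a^{(p)}|\le1,\qquad \varphi_a=\dot\varphi_a=0\ \text{ at }0,-1,-2,\dots,\qquad\varphi_a(a)\ge\rho_p(a)-\gamma .
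\]
Take $b\in\mathcal B_W$ with $b(a)\ge\rho_p(a)-\gamma/2$. After cutting off $b^{(p)}$ to the right of $a$ and integrating, we may assume that $b^{(p)}=0$ on $[a+1,\infty)$. Rolle's theorem gives $|b^{(\nu)}|\le p^{p-\nu}$ on $[-W,0]$ for $\nu<p$. By Taylor's formula, $|b^{(\nu)}(t)|\le K'(1+|t|)^{p-1-\nu}$ for $t\ge-W$, with $K'$ independent of $W$. Let $\psi:\R\to[0,1]$ be smooth, supported in $(-1,1)$ and equal to one near zero. By the Leibniz rule, the $p$th derivative of $\psi(t/W)b(t)$ is bounded by $1+O(1/W)$. Dividing by this bound and taking $W$ large gives $\varphi_a$.

Choose $T\geq0$ so that the ages $a_j=a(T,d_{ij})$ satisfy $\frac1N\sum_j\rho_p(a_j)\ge\Gamma^i_p-\gamma$. For an integer $L'$ and signs $\sigma_\nu$, put
\[
T'_\nu=T+\nu L',\qquad b^j(t)=\sum_{\nu\ge1}\sigma_\nu\,\varphi_{a_j}\big(t-s(T'_\nu,d_{ij})\big).
\]
Take $L'$ so large that the $\nu$th terms are supported in $|t-T'_\nu|<L'/2$. The derivative bounds then hold.

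By induction over the rounds and the triangle inequality for hop distances, $x^i(T'_\nu)$ is determined by the seed and by the values $b^j(s),\dot b^j(s)$ at integers $s\le s(T'_\nu,d_{ij})$. These values do not depend on $\sigma_\nu,\sigma_{\nu+1},\dots$ On the other hand, the first coordinate of $\nabla_xF(x^i(T'_\nu),T'_\nu)$ is
\[
m\,x^i_1(T'_\nu)-\sigma_\nu\bar\varphi,\qquad\text{where }\bar\varphi=\frac1N\sum_j\varphi_{a_j}(a_j)\ge(1-\varepsilon)\Gamma^i_p .
\]
For at least one of the two values of $\sigma_\nu$, its mean square is at least $\bar\varphi^2$. Choosing the signs successively in this way gives $J^i\ge\bar\varphi$.
\end{proof}

Let $\mathcal F$ be the class of costs that satisfy both assumptions with given $m,l,C_1,C_p,M$ and $\omega$. The costs in Theorem~\ref{thm:lower} belong to $\mathcal F$ for every $\delta$ if $p=1$, and for small $\delta$ if $p\ge2$. Theorems~\ref{thm:main} and~\ref{thm:lower} therefore give
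\begin{equation}\label{eq:minimax}
\boxed{\ \lim_{\delta\to0}\ \delta^{-p}\inf_{\text{algorithms}}\ \sup_{\mathcal F}\,J^i=C_p\,\Gamma^i_p\ }
\end{equation}
for every graph, agent, $p$ and $\bar k$. For the quadratic class in Theorem~\ref{thm:main}, the minimax error equals $C_p\Gamma^i_p\delta^p$ at every $\delta$.

Our last result explains the use of random labels. Call an algorithm \emph{linear} if it is deterministic and, on the costs~\eqref{eq:hard}, its messages and states are affine functions of $(b^1,\dots,b^N)$. The usual consensus, gradient-tracking and ADMM iterations are linear, and so is the tree version without start-up.

\begin{theorem}\label{thm:linear}
Let $n=p=\bar k=1$. For every $B\geq1$ there is a graph on which each linear algorithm with at most $B$ numbers per message has
$J^i\ge(1+\frac1{150})C_1\Gamma^i_1\delta$ for some agent $i$ and some costs~\eqref{eq:hard} with $|\dot b^j|\le C_1$.
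\end{theorem}
\begin{proof}
Normalize $\delta=C_1=1$. Choose an integer $D>128$ with $D-1>128B\ln D$. The nodes are the nonzero $z\in\{0,1\}^D$, two nodes $\alpha'$ and $\alpha''$ for each $\alpha\in\{1,\dots,D\}$, and the unordered pairs $\{\alpha,\gamma\}$ of distinct indices. Join $z$ to $\alpha'$ if $z_\alpha=1$, join $\alpha'$ to $\alpha''$, and join $\{\alpha,\gamma\}$ to $\alpha''$ and $\gamma''$. Then $2^D/N>0.99$. All distances from $i=\{\alpha,\gamma\}$ are at most $5$, so $\Gamma^i_1\le6$. The nodes in $\mathcal S_i=\{z:z_\alpha=1\text{ or }z_\gamma=1\}$ are at distance $3$ from $i$.

Fix an integer $s\ge1$ and a small $\varepsilon>0$. Let $\psi$ be smooth with $0\le\dot\psi\le1$, zero up to time $s-1$, and equal to $1-\varepsilon$ from time $s$ on. Add $u(z)\psi$ to each $b^z$. The message sent from $\alpha'$ to $\alpha''$ at time $s+1$ changes by at most $B$ linear forms in $u$. Their coefficients span a space $\mathcal U_\alpha$ of functions on the cube that vanish where $z_\alpha=0$. If $u$ is orthogonal to $\mathcal U_\alpha+\mathcal U_\gamma$, then agent $i=\{\alpha,\gamma\}$ sees no change before time $s+4$.

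We claim that for some pair $i$ there is such a $u$, supported in $\mathcal S_i$, with $|u|\le1$ and $\E_zu\ge1/24$, where $z$ is uniform on the cube. Suppose not. By $\ell_1$--$\ell_\infty$ duality, for every pair there are $\phi_{\alpha\gamma}\in\mathcal U_\alpha$ and $\phi_{\gamma\alpha}\in\mathcal U_\gamma$ with
\[
\E_z|\mathbf 1_{\mathcal S_i}-\phi_{\alpha\gamma}-\phi_{\gamma\alpha}|<1/24 .
\]
The integrand is below $1/3$ outside a set of probability at most $1/8$. Let $h_{\alpha\gamma}$ be the indicator of $\phi_{\alpha\gamma}<2/3$. Outside that set, $h_{\alpha\gamma}=0$ when $(z_\alpha,z_\gamma)=(1,0)$, $h_{\gamma\alpha}=0$ when it is $(0,1)$, and $h_{\alpha\gamma}+h_{\gamma\alpha}\ge1$ when it is $(1,1)$. Hence
\[
\E_z\big[z_\alpha h_{\alpha\gamma}(2z_\gamma-1)+z_\gamma h_{\gamma\alpha}(2z_\alpha-1)\big]\ge\tfrac14-\tfrac18 .
\]
Summing over the pairs, we find an $\alpha$ with
\begin{equation}\label{eq:corr}
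\E_z\Big[\sum_{\gamma\ne\alpha}h_{\alpha\gamma}(z)(2z_\gamma-1)\ \Big|\ z_\alpha=1\Big]\ge\frac{D-1}8 .
\end{equation}
The vector $(h_{\alpha\gamma}(z))_{\gamma\ne\alpha}$ records which of $D-1$ fixed half-spaces contain a point of $\R^B$. It therefore takes at most $\sum_{\nu\le B}\binom{D-1}\nu\le D^B$ values. The expected maximum of $D^B$ sums of at most $D-1$ independent signs each is at most $\sqrt{2(D-1)B\ln D}$~\cite[Sec.~2.5]{blm}. By the choice of $D$, this contradicts~\eqref{eq:corr} and proves the claim.

Take this $i$ and $u$, and let $T=s+4-\varepsilon$. Add to each $b^j$ a further smooth ramp of slope at most one that starts at time $s+3-d_{ij}$ and reaches $d_{ij}+1-2\varepsilon$ at time $T$. These ramps cannot affect $x^i(T)$, and on $\mathcal S_i$ they begin when $\psi$ has become constant. By linearity, the combined perturbation leaves $x^i(T)$ unchanged, whichever sign it is given. Its slope is at most one. For small $\varepsilon$, its average over the agents at time $T$ is at least
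\[
\Gamma^i_1-2\varepsilon+0.99(1-\varepsilon)/24\ge\Gamma_1^i+\tfrac6{150}\geq(1+\tfrac1{150})\Gamma^i_1 .
\]
After time $T$, let the perturbation return smoothly to zero with slope at most one. Some pair $i$ occurs for infinitely many $s$. Superpose its perturbations along a sufficiently sparse subsequence, and choose their signs successively as in Theorem~\ref{thm:lower}.
\end{proof}

\section{NUMERICAL EXAMPLE}
We evaluate the bounds for the costs used in~\cite{esteki}, namely $f^i(x,t)=ix^2+\sin(0.05\,it)\,x$ for $i=1,\dots,5$, with $\delta=0.1$. We place the agents on a ring, so the distances from each agent are $0,1,1,2,2$. The costs have the form~\eqref{eq:quad}, with $C_1=0.25$ and $C_2=0.0625$. The entries below are computed from~\eqref{eq:Gamma} and are not simulation results.
\[
\begin{array}{c|cc|cc}
\bar k&\Gamma^i_1&C_1\Gamma^i_1\delta&\Gamma^i_2&C_2\Gamma^i_2\delta^2\\\hline
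1&2.2&0.055&2.7&1.6875\times10^{-3}\\
2&1.4&0.035&1.1&6.875\times10^{-4}\\
5&1&0.025&0.58&3.625\times10^{-4}\\
10&1&0.025&0.5&3.125\times10^{-4}
\end{array}
\]
The flooding version guarantees each error level up to a factor arbitrarily close to one, and no algorithm guarantees less over the corresponding quadratic class. The bound of~\cite{esteki} is at least $8\cdot10\cdot0.25=20$ for these costs, for every $\bar k$. The table also shows when further communication stops helping: for $p=1$, five rounds per sample already match the guarantee $C_1\delta$ of a central solver.

On a ring with an even number $N$ of agents and $p=\bar k=1$, the limit is $C_1\delta(1+N/4)$, whereas the inverse spectral gap has order $N^2$. The tree version has $\chi=3$ with three vectors per message. The randomized version with $B=172$ has $\chi<1.1$ for every $N$.

\section{CONCLUSION}
Equation~\eqref{eq:minimax} gives the exact leading term of the minimax gradient error in distributed time-varying optimization with sampled derivatives. Frozen Hessians reduce the problem to the prediction of an average. A tree sum, corrected by a few randomly chosen agents, then predicts this average almost as well as unrestricted communication does. The conditioning of the costs restricts the sampling period but does not multiply the leading term. For $p=\bar k=1$, the worst-case price of deterministic linear messages of bounded length lies between $1+1/150$ and $3$. Its exact value remains open, as does the largest admissible period for non-quadratic costs.

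\begin{thebibliography}{99}
\bibitem{simonetto} A. Simonetto, A. Mokhtari, A. Koppel, G. Leus, and A. Ribeiro, ``A class of prediction-correction methods for time-varying convex optimization,'' \emph{IEEE Trans. Signal Process.}, vol.~64, no.~17, 2016.
\bibitem{epc} N. Bastianello, R. Carli, and A. Simonetto, ``Extrapolation-based prediction-correction methods for time-varying convex optimization,'' arXiv:2004.11709.
\bibitem{sharp} T. Kamijima, N. Marumo, and A. Takeda, ``A simple yet highly accurate prediction-correction algorithm for time-varying optimization,'' arXiv:2504.05798.
\bibitem{madden} L. Madden, S. Becker, and E. Dall'Anese, ``Bounds for the tracking error of first-order online optimization methods,'' arXiv:2003.02400.
\bibitem{rahili} S. Rahili and W. Ren, ``Distributed continuous-time convex optimization with time-varying cost functions,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~4, 2017.
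\bibitem{ling} Q. Ling and A. Ribeiro, ``Decentralized dynamic optimization through the alternating direction method of multipliers,'' \emph{IEEE Trans. Signal Process.}, vol.~62, no.~5, 2014.
\bibitem{mokhtari} A. Mokhtari, W. Shi, Q. Ling, and A. Ribeiro, ``A decentralized second-order method for dynamic optimization,'' arXiv:1603.08094.
\bibitem{dpc} A. Simonetto, A. Koppel, A. Mokhtari, G. Leus, and A. Ribeiro, ``Decentralized prediction-correction methods for networked time-varying convex optimization,'' arXiv:1602.01716.
\bibitem{pcadmm} N. Bastianello, A. Simonetto, and R. Carli, ``Distributed prediction-correction ADMM for time-varying convex optimization,'' arXiv:2009.08335.
\bibitem{abrar} M. F. Ul Abrar, N. Michelusi, and E. G. Larsson, ``Distributed optimization with streaming data: A temporal weighting perspective,'' arXiv:2608.09565.
\bibitem{esteki} A.-S. Esteki and S. S. Kia, ``Distributed unconstrained optimization with time-varying cost functions,'' arXiv:2212.09472.
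\bibitem{nrc} D. Varagnolo, F. Zanella, A. Cenedese, G. Pillonetto, and L. Schenato, ``Newton-Raphson consensus for distributed convex optimization,'' arXiv:1511.01509.
\bibitem{lazy} N. Doikov, E. M. Chayti, and M. Jaggi, ``Second-order optimization with lazy Hessians,'' in \emph{Proc. ICML}, 2023.
\bibitem{liu} C. Liu, L. Chen, L. Luo, and J. C. S. Lui, ``Communication efficient distributed Newton method with fast convergence rates,'' arXiv:2305.17945.
\bibitem{recovery} C. A. Micchelli and T. J. Rivlin, ``A survey of optimal recovery,'' in \emph{Optimal Estimation in Approximation Theory}. Plenum, 1977.
\bibitem{wong} R. T. Wong, ``Worst-case analysis of network design problem heuristics,'' \emph{SIAM J. Algebraic Discrete Methods}, vol.~1, no.~1, 1980.
\bibitem{hansen} M. H. Hansen and W. N. Hurwitz, ``On the theory of sampling from finite populations,'' \emph{Ann. Math. Statist.}, vol.~14, no.~4, 1943.
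\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.
\bibitem{monnoyer} C. Monnoyer de Galland and J. M. Hendrickx, ``Fundamental performance limitations for average consensus in open multi-agent systems,'' arXiv:2004.06533.
\bibitem{tutorial} S. S. Kia \emph{et al.}, ``Tutorial on dynamic average consensus: The problem, its applications, and the algorithms,'' arXiv:1803.04628.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\end{thebibliography}

\end{document}
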